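\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}

\def\back{\noindent\kern-5mm}
\def\de{{\rm d}}
\def\bE{{\mathbf E}}
\def\bP{{\mathbf P}}
\def\bR{{\mathbb R}}
\def\one{{\bf 1}}
\def\mC{{\mathcal C}}
\def\mK{{\mathcal K}}
\def\mL{{\mathcal L}}
\def\mM{{\mathcal M}}
\def\mT{{\mathcal T}}
\def\mV{{\mathcal V}}
\def\NE{{\mathcal{NE}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Conservative goodness of fit tests for diffusions:\\
a Brownian comparison for the score marked empirical process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score marked empirical process of a one dimensional diffusion is compared with a Brownian motion at a finite time horizon. It is proved that, on the scale of the empirical distribution function, the process crosses any lower boundary with at most the Brownian probability, and any upper boundary with at least the Brownian probability. This holds for every locally bounded drift, every initial law and every horizon, provided only that the diffusion does not explode. For monotone drifts the process can be coupled with a Brownian motion lying below it. As a consequence, several one-sided tests of Kolmogorov--Smirnov type keep their nominal size at every horizon when used with their asymptotic critical values. One of them tests the composite hypothesis that the drift is nonincreasing.
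\end{abstract}

\noindent
{\bf Key words:} boundary crossing, conservative test, marked empirical process, quantile transform, stochastic order.

\noindent
{\bf 2020 MSC:} 60E15; 60J60; 62M02.

\section{Introduction}
Let $X$ solve $\de X_t=S(X_t)\de t+\sigma(X_t)\de W_t$ with $\sigma$ known, and suppose that its path is recorded on $[0,T]$. A hypothesis on the drift $S$ can be checked by means of the {\it score marked empirical process}
$$
V_T(x)=\frac1{\sqrt T}\int_0^T\one_{(-\infty,x]}(X_t)\,\frac{\de X_t-S(X_t)\de t}{\sigma(X_t)}
=\frac1{\sqrt T}\int_0^T\one_{(-\infty,x]}(X_t)\,\de W_t .
$$
Negri and Nishiyama (2009) introduced it, without the divisor $\sigma$, as a continuous time version of a process of Koul and Stute (1999). By their limit theorem, when $X$ is ergodic $V_T$ converges to a time change of a standard Brownian motion $B$. Critical values can therefore be read from Brownian tables.

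We ask in which direction these critical values err when $T$ is finite. The limit is symmetric and suggests no answer. We prove that the error has a sign, and that the sign does not depend on the model. With $\Psi(c)=\bP(B(1)>c)$,
\begin{equation}\label{main}
\Psi(c)\le\bP\Big(\inf_xV_T(x)<-c\Big)\le2\Psi(c)\le\bP\Big(\sup_xV_T(x)>c\Big)
\end{equation}
for all $c>0$ and $T>0$. The diffusion may be ergodic, null recurrent or transient. Since $2\Psi(c)$ is the Brownian crossing probability, the lower test of nominal size $\varepsilon$ always has true size between $\varepsilon/2$ and $\varepsilon$, and the upper test always has true size at least $\varepsilon$. Theorem \ref{cross} extends the comparison to curved boundaries, which may also depend on $V_T(\infty)$. For monotone drifts, Theorem \ref{couple} strengthens it to a pathwise coupling.

The martingale property of the integrals does not explain \eqref{main}. Cut $[0,1]$ into $m$ equal intervals, let $\delta_1,\dots,\delta_m$ be the increments of $W$ on them, and replace $X$ on the $k$th interval by $-\sum_{j<k}2^{-j}{\rm sgn}\,\delta_j$. At $x=-\sum_{j\le m}2^{-j}{\rm sgn}\,\delta_j$ the integral $V_1(x)$ collects exactly the negative increments, so it is of order $-\sqrt m$. This is the familiar bisection example (see Rakhlin, Sridharan and Tewari, 2015).

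Further asymptotically distribution free tests for diffusions were constructed by Dachian and Kutoyants (2008), Kutoyants (2010), Kleptsyna and Kutoyants (2014) and Tsukuda and Nishiyama (2020). Their sizes are controlled in the limit. Aeckerle-Willems and Strauch (2021) proved nonasymptotic inequalities for suprema of stochastic integrals along stationary diffusions, with constants depending on a class of drifts. To our knowledge, the Brownian probability itself was not known to be a bound. For independent data, the model of such a statement is the one-sided inequality of Massart (1990).

Two earlier findings point in the direction of \eqref{main}. In linear models the estimated speed of mean reversion is biased upwards (Marriott and Pope, 1954; Yu, 2012). Additional mean reversion makes $V_T$ bulge upwards, so \eqref{main} is a nonparametric and distributional counterpart of this bias. When $X$ is itself a Brownian motion, $V_T$ is a time change of the {\it quantile transform} of Assaf, Forman and Pitman (2015). They showed by a bijection that it has the law of the Vervaat transform. That identity concerns zero drift. For a general drift we obtain inequalities, by reading a branching forest in two different orders.

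Section \ref{prel} fixes the model and the notation. The comparison is proved for forests in Section \ref{forest}. Section \ref{limit} contains the limit theorem that links forests to diffusions, and the main results follow in Section \ref{ineq}. The tests are presented in Section \ref{test}, and their consistency is examined in Section \ref{cons}.

\section{Preliminaries}\label{prel}
Let $I\subseteq\bR$ be an open interval and let $X$ be a weak solution in $I$ of
\begin{equation}\label{sde}
\de X_t=S(X_t)\de t+\sigma(X_t)\de W_t,
\end{equation}
with an arbitrary initial law. The following condition is in force throughout.

\smallskip
$\NE$. {\em The function $S$ is Borel and locally bounded, $\sigma$ is continuous and positive, and almost surely $X$ does not leave $I$ in finite time.}
\smallskip

The solution is then unique in law, also up to the exit time from a compact subinterval (Karatzas and Shreve, 1991, Section 5.5). A second condition is needed only for the coupling theorem.

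\smallskip
$\mM$. {\em The function $\sigma$ is of class $C^1$ and $S/\sigma-\sigma'/2$ is nonincreasing.}
\smallskip

For constant $\sigma$ it says that $S$ is nonincreasing. It also holds for the logistic diffusion, and for the mean reverting Cox--Ingersoll--Ross process under Feller's condition.

Let $F_T(x)=T^{-1}\int_0^T\one_{(-\infty,x]}(X_t)\de t$. We call the coefficients {\it bounded} if $I=\bR$ and $S$, $\sigma$, $1/\sigma$ are bounded. In that case Tanaka's formula bounds the local times in $L^2$, uniformly in the level. The Burkholder--Davis--Gundy inequality and the occupation formula then give
\begin{equation}\label{mom}
\bE|V_T(x)-V_T(y)|^4\le C\,\bE|F_T(x)-F_T(y)|^2\le C'|x-y|^2,
\end{equation}
with constants depending only on $T$ and the bounds. Hence $V_T$ has a continuous version. By localization the same is true under $\NE$.

On the range of the path, $F_T$ increases continuously and strictly from $0$ to $1$. The process $V_T$ equals $0$ to the left of this range and $W_T/\sqrt T$ to the right. So there is a unique random element $Q_T$ of $C[0,1]$ such that
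$$
V_T(x)=Q_T(F_T(x)),\qquad x\in\bR .
$$
It is the driving noise, with its increments sorted by the value of $X$. In particular $Q_T(1)=W_T/\sqrt T$ is standard normal. An increasing change of the state variable leaves $Q_T$ unchanged.

The passage from $(V_T,F_T)$ to $Q_T$ is continuous for the uniform norm $\|\cdot\|$. Indeed, if $V=Q\circ F$, $V'=Q'\circ F'$ and $u$ is a value of $F'$, then
\begin{equation}\label{cont}
|Q'(u)-Q(u)|\le\|V'-V\|+\sup_{|a-b|\le\|F'-F\|}|Q(a)-Q(b)| .
\end{equation}

\begin{lemma}\label{stab}
Let $X_0=0$. Let $(S_k,\sigma_k)$ and $(S,\sigma)$ be bounded coefficients with common bounds, such that $S_k\to S$ almost everywhere and $\sigma_k\to\sigma$ pointwise. Then the corresponding processes $Q_1$ converge in law in $C[0,1]$.
\end{lemma}
\begin{proof}
Let $\beta$ be a Brownian motion, put $b=S/\sigma^2$, and define the bounded stopping time $\tau$ by $\int_0^\tau\sigma(\beta_t)^{-2}\de t=1$. By Girsanov's theorem and a time change, $(V_1,F_1)$ has the law of
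$$
\Big(\int_0^\tau\one_{\{\beta_t\le x\}}\frac{\de\beta_t-b(\beta_t)\de t}{\sigma(\beta_t)},\
\int_0^\tau\one_{\{\beta_t\le x\}}\frac{\de t}{\sigma(\beta_t)^2}\Big)_{x\in\bR}
$$
under the density $\exp\{\int_0^\tau b(\beta_t)\de\beta_t-\frac12\int_0^\tau b(\beta_t)^2\de t\}$. Use the same $\beta$ for all $k$. By dominated convergence, the stopping times, the integrals at each fixed $x$ and the densities converge in probability. The densities converge in $L^1$ by Scheff\'e's lemma, so the finite dimensional laws of $(V_1,F_1)$ converge. Tightness for the uniform norm follows from \eqref{mom} and the tightness of $\sup_{t\le1}|X_t|$. Now apply \eqref{cont}.
\end{proof}

We use two further known results. The first is due to Strassen (1965); see Kamae, Krengel and O'Brien (1977). For random elements $Y,Y'$ of a Polish space with a closed partial order, a coupling with $Y\le Y'$ exists if and only if $\bE\Phi(Y)\le\bE\Phi(Y')$ for all bounded Borel nondecreasing $\Phi$. The first form of this relation is preserved by weak limits, and the second by mixtures.

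The second is Theorem 2 of Negri and Nishiyama (2009), applied to indicators of half-lines. If $X$ is positive recurrent with invariant distribution function $F$, then
\begin{equation}\label{NN}
V_T\Rightarrow B\circ F\quad\text{for the uniform norm, as }T\to\infty .
\end{equation}
In this case the ergodic theorem also gives $\|F_T-F\|\to0$ almost surely. We need \eqref{NN} only for sharpness and consistency.

\section{A comparison theorem for forests}\label{forest}
Fix a continuous function $s:\bR\to[-1,1]$ and put
$$
r_y(+)=1+\min(s(y),0),\qquad r_y(-)=\max(s(y),0).
$$
A {\it tree planted at $x$} is defined recursively. Its root has height $y=x+e$, where $e$ is a standard exponential variable, and carries a {\it mark} $\eta$, an independent fair sign. With probability $r_y(\eta)$ the root is {\it fertile}, and bears an ordered pair of independent trees planted at $y$. Otherwise it is a leaf. Almost surely all heights are distinct, and only finitely many vertices of the tree lie below any given level.

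Plant independent trees at the points $a_j=-2j$, $j=0,1,\dots$. List the vertices $v_1,v_2,\dots$ in depth-first order: tree after tree, and within a tree the root, then the first subtree, then the second. For a set $A$ of vertices, let $[A]$ be the word formed by their marks in order of increasing height. Fix $n\ge1$ and put
$$
\omega_n=[\{v_1,\dots,v_n\}].
$$
In depth-first order these $n$ marks are independent fair signs. The next theorem describes the effect of sorting them. Signs are identified with $\pm1$, and juxtaposition denotes concatenation of words.

\begin{theorem}\label{comp}
Let $\Phi:\{-,+\}^n\to[0,1]$ and $\bar\Phi=2^{-n}\sum_w\Phi(w)$.
\begin{itemize}
\item[(a)] Suppose that $\Phi(w)=\prod_{k=1}^n\phi_k(w_1+\dots+w_k)$, where $0\le\phi_k\le1$ and $\phi_1,\dots,\phi_{n-1}$ are nondecreasing. Then $\bE\Phi(\omega_n)\ge\bar\Phi$.
\item[(b)] If instead $\phi_1,\dots,\phi_{n-1}$ are nonincreasing, then $\bE\Phi(\omega_n)\le\bar\Phi$.
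\item[(c)] Suppose that $s$ is nonincreasing and that $\Phi(w{+}{-}w')\ge\Phi(w{-}{+}w')$ for all words $w,w'$ of total length $n-2$. Then $\bE\Phi(\omega_n)\ge\bar\Phi$.
\end{itemize}
\end{theorem}

The proof occupies the rest of the section. We first derive differential equations in the height. They give (b) and (c) by a linear argument, while (a) needs a nonlinear correction.

Extend $\Phi$ by zero to words of any other length, finite or infinite. Let $\mV$ be the finite dimensional space of functions $f(w,p)$ of a word $w$ and an integer $p\ge0$ that vanish when $|w|+p>n$. We write $f(p)$ for $f(\cdot,p)$ and put $\nabla f(p)=f(p)-f(p+1)$. At height $x$, define operators on the word variable by
$$
Uf(w)=\frac12\sum_{\eta=\pm}r_x(\eta)f(w\eta),\qquad
Df(w)=\frac12\sum_{\eta=\pm}(1-r_x(\eta))f(w\eta).
$$
Their sum $M=U+D$ averages over one appended letter and does not depend on $x$. The function $H=\sum_{k\ge0}M^k\Phi$ is the mean of $\Phi$ over all completions of a word. It satisfies
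$$
0\le H\le1,\qquad(1-M)H=\Phi,\qquad H(\emptyset)=\bar\Phi .
$$
Finally, define operators on $\mV$ by
\begin{align*}
\mL f(p)&=p\,\{Uf(p+1)+Df(p-1)-f(p)\},\\
\mK f(p)&=\mL f(p)+Uf(p+1)+Uf(p)-f(p),\\
\mC f(p)&=p\,(UD-DU)\{f(p-1)-f(p+1)\},
\end{align*}
where $\mL f(0)=\mC f(0)=0$.

\begin{lemma}\label{alg}
The following identities hold:
\begin{align}
(UD-DU)f(w)&=\tfrac14(1-|s(x)|)\{f(w{+}{-})-f(w{-}{+})\},\label{i0}\\
(1-M)\mL f&=\mL(1-M)f-\mC f,\label{i1}\\
\nabla\mL f&=\mK\nabla f+(1-M)f.\label{i2}
\end{align}
\end{lemma}
\begin{proof}
The left side of \eqref{i0} is $\frac14\sum_{\eta,\eta'}(r_x(\eta)-r_x(\eta'))f(w\eta\eta')$, and $r_x(+)-r_x(-)=1-|s(x)|$. Identity \eqref{i1} follows from $UM-MU=UD-DU=MD-DM$. For \eqref{i2}, we have
$$
\nabla\mL f(p)=\mL\nabla f(p)-Uf(p+2)-Df(p)+f(p+1).
$$
The last three terms sum to $U\nabla f(p+1)+U\nabla f(p)-\nabla f(p)+(1-M)f(p)$.
\end{proof}

Let $\mT=\mT(x,p)$ be the vertex set of $p$ trees planted at $x$, together with one tree planted at each $a_j>x$. Let $\mT'$ be one more tree planted at $x$, all these trees being independent. For $v\in\mT'$, let $\mT'_v$ be the set of vertices of $\mT'$ that strictly precede $v$ in depth-first order. Define
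\begin{gather*}
P_x(w,p)=\bE\,\Phi(w[\mT]),\qquad G_x(w,p)=\bE\,H(w[\mT]),\\
R_x(w,p)=\bE\sum_{v\in\mT'}\Phi(w[\mT\cup\mT'_v]).
\end{gather*}
At most one term of the last sum is nonzero. So all three functions belong to $\mV$ and take values in $[0,1]$. Splitting according to the tree that contains $v_{n+1}$, we get
\begin{equation}\label{total}
\bE\Phi(\omega_n)=\sum_{j=0}^nR_{a_j}(\emptyset,0).
\end{equation}

\begin{lemma}\label{ode}
On $[0,\infty)$ and on each interval $[a_{j+1},a_j)$,
\begin{equation}\label{sys}
-\partial_xP=\mL P,\qquad-\partial_xR=\mK R+P,\qquad-\partial_xG=\mL G .
\end{equation}
Each of the three functions obeys the jump rule
\begin{equation}\label{jump}
f_{a_j-}(p)=f_{a_j}(p+1).
\end{equation}
For $x\ge0$ we have $P_x(0)=\Phi$ and $G_x(0)=H$.
\end{lemma}
\begin{proof}
Take $x<x+h$ in the same interval. By lack of memory, a tree planted at $x$ whose root is higher than $x+h$ is a tree planted at $x+h$. The probability of two or more vertices in $(x,x+h]$ is $O(h^2)$. Each tree planted at $x$ has its root there with probability $h+O(h^2)$.

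Suppose that the only such vertex is one of the $p$ roots in $\mT$. Its mark is then the first letter after $w$, and its tree is replaced by two trees or by none. This gives the operator $\mL$.

Suppose that it is the root of $\mT'$. The term of $R$ in which $v$ is this root contributes $P(p)$. The terms with $v$ in the first subtree contribute $UR(p)$. When $v$ is in the second subtree, the whole first subtree belongs to $\mT'_v$, so these terms contribute $UR(p+1)$. Together with the loss term $-R(p)$, this gives $\mK R+P$.

The same decomposition shows that the functions are Lipschitz on each interval. The coefficients are continuous, so \eqref{sys} follows. As $x\uparrow a_j$, the tree planted at $a_j$ joins the $p$ trees planted at $x$, which is \eqref{jump}. Finally, $\mT(x,0)$ is empty for $x\ge0$.
\end{proof}

In cases (a) and (b), put $z(w)=\sum_iw_i$ and $\Pi(w)=\prod_{k\le|w|}\phi_k(w_1+\dots+w_k)$. We say that $g\in\mV$ {\it factorizes} if
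$$
g(w,p)=\Pi(w)\,\tilde g(|w|,z(w),p),\qquad|w|\le n,
$$
for some function $\tilde g$. The functions $G_x$ and $H\one_{\{p=0\}}$ factorize. The property is preserved by linear combinations, by $\mL$, by shifts in $p$ and by maxima over $p$.

\begin{lemma}\label{sign}
Suppose that $g$ factorizes and that $\nabla g\ge0$ at all words of length $|w|+2$. Then $\mC g(w,\cdot)\ge0$ in case (a), and $\mC g(w,\cdot)\le0$ in case (b).
\end{lemma}
\begin{proof}
Put $k=|w|$ and $z=z(w)$. We may assume that $k+2\le n$ and $p\ge1$. The function $f=g(p-1)-g(p+1)=\Pi\tilde f$ is nonnegative on words of length $k+2$, so it equals $\Pi\tilde f^+$ there. Hence
$$
f(w{+}{-})-f(w{-}{+})=\Pi(w)\,\phi_{k+2}(z)\,\tilde f(k+2,z)^+\{\phi_{k+1}(z+1)-\phi_{k+1}(z-1)\}.
$$
The claim follows from \eqref{i0}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}, parts (b) and (c)]
Put $\pi=P-(1-M)G$ and $\rho=R-\nabla G$. These functions are bounded and obey \eqref{jump}, and $\pi_x(0)=0$ for $x\ge0$. By Lemmas \ref{alg} and \ref{ode},
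\begin{equation}\label{err}
-\partial_x\pi=\mL\pi+\mC G,\qquad-\partial_x\rho=\mK\rho+\pi .
\end{equation}
From the definition of $G$ we have $G_{a_0}(\emptyset,0)=\bar\Phi$, $G_{a_{j+1}}(\emptyset,0)=G_{a_j}(\emptyset,1)$ and $G_{a_n}(\emptyset,1)=0$. So $\sum_{j=0}^n\nabla G_{a_j}(\emptyset,0)=\bar\Phi$, and \eqref{total} becomes
\begin{equation}\label{diff}
\bE\Phi(\omega_n)-\bar\Phi=\sum_{j=0}^n\rho_{a_j}(\emptyset,0).
\end{equation}

We determine the sign of $\rho$ by downward induction on $|w|$. Suppose that $\pi$ and $\rho$ are nonnegative at all words longer than $w$, and that $\mC G_x(w,\cdot)\ge0$ for all $x$. By \eqref{err}, the function $y(x)=\pi_x(w,p)$ satisfies $-y'\ge-py$. On $[0,\infty)$ it is bounded, and it vanishes if $p=0$, so it is nonnegative there. The jump rule and the same differential inequality extend this to all $x$. The argument then applies to $\rho_x(w,p)$, with $p+1$ in place of $p$. The same induction step is valid with all signs reversed.

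In case (b), the induction hypothesis $\rho\le0$ at longer words gives $\nabla G\ge R\ge0$ at those words. Lemma \ref{sign} yields $\mC G_x(w,\cdot)\le0$. Thus $\pi,\rho\le0$ everywhere, and (b) follows from \eqref{diff}.

In case (c) it is enough to show that $\mC G\ge0$. Read the vertices of $\mT(x,p)$ in order of increasing height. Let $y_i$ be the $i$th height, with $y_0=x$. Put $\nu(y)=\#\{j:a_j>y\}$ and $N_0=p+\nu(x)$. Let $N_i=N_{i-1}+1$ if the $i$th vertex is fertile, and $N_i=N_{i-1}-1$ otherwise. The number of vertices is $\kappa_p=\inf\{i:N_i=0\}$. For $i<\kappa_p$, the next height has hazard rate $N_i-\nu(y)\ge0$ at $y>y_i$.

The reading can therefore be generated from independent exponential variables $e_i$, fair marks $\eta_i$ and uniform variables $\zeta_i$, by the rules
$$
\int_{y_i}^{y_{i+1}}(N_i-\nu(y))\de y=e_{i+1},\qquad
N_{i+1}=N_i+1\iff\zeta_{i+1}\le r_{y_{i+1}}(\eta_{i+1}).
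$$
Use the same variables for $p$ and for $p'>p$. Since $r_y(\pm)$ is nonincreasing in $y$, induction gives $y_i'\le y_i$ and $N_i'\ge N_i$ for $i\le\kappa_p$. Hence $\kappa_p\le\kappa_{p'}$.

Each $\kappa_p$ is a stopping time for $(e_i,\eta_i,\zeta_i)$. So, with $m=n-|w|$, we have $G_x(w,p)=\bE[\Phi(w\eta_1\dots\eta_m);\kappa_p\le m]$, and
$$
G_x(w,p-1)-G_x(w,p+1)=\bE[\Phi(w\eta_1\dots\eta_m);\ \kappa_{p-1}\le m<\kappa_{p+1}].
$$
The event on the right depends on $w$ only through its length. Apply this formula to $w{+}{-}$ and $w{-}{+}$. The hypothesis on $\Phi$ and \eqref{i0} give $\mC G\ge0$.
\end{proof}

In case (a) neither argument shows that $\nabla G\ge0$. We therefore modify $G$: we solve its equation in small steps, and restore monotonicity in $p$ after each step. This alternation is in the spirit of the transport-collapse scheme of Brenier (1984). It works here because, by \eqref{i2}, monotonicity can be lost only where $(1-M)G$ is negative, and there the bound $(1-M)G\le P$ has room to spare.

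Fix $0<h\le1/(n+1)$, and let $\delta\in\mV$ equal $2nh$ on $\{|w|+p\le n\}$. Call a triple $(g,P,R)$ of nonnegative elements of $\mV$ {\it admissible} if $g$ factorizes and
$$
g\le1,\qquad(1-M)g\le P+\delta,\qquad0\le\nabla g\le R .
$$

\begin{lemma}\label{key}
Let $(g,P,R)$ be admissible. With the operators taken at any one height, put
\begin{gather*}
g^1=g+h\mL g,\qquad g^*(w,p)=\max_{q\ge p}g^1(w,q),\\
P^*=P+h\mL P,\qquad R^*=R+h(\mK R+P+\delta).
\end{gather*}
Then $(g^*,P^*,R^*)$ is admissible.
\end{lemma}
\begin{proof}
On $\mV$ the matrices $1+h\mL$ and $1+h\mK$ have nonnegative entries, and the row sums of the first are at most one. So $P^*,R^*\ge0$ and $0\le g^1\le g^*\le1$. Also $|g^1-g|\le nh$. The function $g^*$ belongs to $\mV$, factorizes and satisfies $\nabla g^*\ge0$. By Lemmas \ref{alg} and \ref{sign},
\begin{align}
(1-M)g^1&=(1+h\mL)(1-M)g-h\mC g\le P^*+\delta,\label{k1}\\
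\nabla g^1&=(1+h\mK)\nabla g+h(1-M)g\le R^*.\label{k2}
\end{align}
Therefore
$$
\nabla g^*(p)=(g^1(p)-g^*(p+1))^+\le(\nabla g^1(p))^+\le R^*(p).
$$

It remains to bound $(1-M)g^*(w,p)$ for $|w|+p\le n$. If $g^*(w,p)=g^1(w,p)$, the bound follows from \eqref{k1}, because $Mg^*\ge Mg^1$.

Otherwise there is $q\ge p$ with $g^*(w,p)=g^1(w,q+1)>g^1(w,q)$. Since $(1+h\mK)\nabla g\ge0$, the identity in \eqref{k2} forces $g(w,q)<Mg(w,q)$. Consequently
\begin{align*}
g^*(w,p)&\le g(w,q+1)+nh\le g(w,q)+nh\le Mg(w,q)+nh\\
&\le Mg^1(w,q)+2nh\le Mg^*(w,p)+2nh .
\end{align*}
As $P^*\ge0$, the bound holds in this case too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}, part (a)]
Let $K$ and $1/h\ge n+1$ be positive integers. Start at height $K$ with the admissible triple
$$
(H\one_{\{p=0\}},\ \Phi\one_{\{p=0\}},\ H\one_{\{p=0\}}).
$$
Pass from height $x$ to $x-h$ by Lemma \ref{key}, with the operators taken at $x$. On reaching $a_j$, record the triple as $(g^{(j)},P^{(j)},R^{(j)})$. Then apply the shift $f(p)\mapsto f(p+1)$ to its three members and continue. The shift preserves admissibility.

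A step cannot decrease $g(\emptyset,0)$, since $\mL g(0)=0$. Thus
$$
g^{(0)}(\emptyset,0)\ge\bar\Phi,\qquad g^{(j+1)}(\emptyset,0)\ge g^{(j)}(\emptyset,1).
$$
For each $m$, a step preserves the property that $g$ vanishes on $\{|w|+p>m\}$, and a shift lowers $m$ by one. So $g^{(n)}(\emptyset,1)=0$. It follows that
\begin{equation}\label{tele}
\sum_{j=0}^nR^{(j)}(\emptyset,0)\ge\sum_{j=0}^n\nabla g^{(j)}(\emptyset,0)\ge\bar\Phi .
\end{equation}

The recursion for the last two members of the triple does not involve $g$. It is Euler's scheme for the first two equations of \eqref{sys}, with the jump rule \eqref{jump} and an additional source $\delta=O(h)$. As $h\to0$, it converges to the solution $(P^K,R^K)$ of these equations with the chosen values at $K$.

On $[0,K]$ the difference $(P^K-P,R^K-R)$ solves the same linear system, and its values at $K$ are bounded by one. The coordinates $(P^K-P)(w,0)$ vanish. In the other coordinates the system is triangular, with bounded coefficients and diagonal entries at most $-1$. So the difference at $x=0$ is bounded by $e^{-K}$ times a polynomial in $K$. Hence $R^K_{a_j}\to R_{a_j}$ as $K\to\infty$, for every $j$. Letting $h\to0$ and then $K\to\infty$ in \eqref{tele}, we obtain (a) from \eqref{total}.
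\end{proof}

\section{A limit theorem}\label{limit}
In this section $I=\bR$, $\sigma=1$, $X_0=0$, and $S$ is bounded and Lipschitz. For $n>\|S\|^2$, consider the forest defined by
$$
s_n(y)=n^{-1/2}S\big(y/(2\sqrt n)\big).
$$
Let $Q^n(k/n)$ be $n^{-1/2}$ times the sum of the first $k$ letters of $\omega_n$, and interpolate linearly.

\begin{theorem}\label{conv}
As $n\to\infty$, $Q^n$ converges in law to $Q_1$ in $C[0,1]$.
\end{theorem}
\begin{proof}
{\it Construction.} Under $\bP$, let $\beta$ be a Brownian motion and let $e_1,e_2,\dots$ be independent standard exponential variables, independent of $\beta$. Let $0=\tau_0<\tau_1<\cdots$ be the successive times at which $\beta$ has moved by $n^{-1/2}$. Put $Z_k=\sqrt n\,\beta_{\tau_k}$ and $\xi_k=Z_k-Z_{k-1}$.

Build an unmarked forest in depth-first order. The vertex $v_k$ lies at distance $e_k$ above its planting point, and it is fertile if and only if $\xi_k=1$. Its height $Y_k$ is a function of $e_1,\dots,e_k,\xi_1,\dots,\xi_{k-1}$. Put $x_k=Y_k/(2\sqrt n)$.

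In the forest defined by $s_n$, a vertex at height $y$ is fertile with probability $(1+s_n(y))/2$. So our first $n$ vertices have the required law under
$$
\bP_n=\Lambda_n\bP,\qquad\Lambda_n=\prod_{k\le n}(1+s_n(Y_k)\xi_k).
$$
Using further independent uniform variables, draw each mark $\eta_k$ from its conditional law given $Y_k$ and $\xi_k$.

\smallskip
{\it Heights.} We use the standard comparison of heights with the depth-first walk (Marckert and Mokkadem, 2003; Le Gall, 2005, Section 1). The vertex $v_k$ belongs to the tree number $-\min_{i<k}Z_i$. Its ancestors, itself included, are the $v_j$ with $j\le k$ and $Z_{j-1}=\min_{j-1\le i<k}Z_i$. So $Y_k$ equals $2\min_{i<k}Z_i$ plus the sum of the $e_j$ over these $j$.

These indices correspond to the weak ascending ladder times, zero included, of the reversed walk $(Z_{k-1}-Z_{k-1-i})_{0\le i<k}$. Extend it to an infinite simple walk. Its weak ladder increments $b_1,b_2,\dots$ are independent and uniform on $\{0,1\}$. If $\ell$ is the number of ladder times in $[1,k-1]$, then $b_1+\dots+b_\ell=Z_{k-1}-\min_{i<k}Z_i$. Hence $Y_k-2Z_{k-1}$ has the law of
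$$
e_0'+\sum_{i=1}^\ell(e_i'-2b_i),
$$
where the $e_i'$ are independent standard exponential variables, independent of the walk.

By Bernstein's inequality and a union bound, the following three bounds hold outside an event of probability $O(\exp(-n^{c}))$, for some $c>0$:
$$
\sum_{i\le\ell}b_i\le n^{0.55},\qquad\sum_{i\le n^{0.6}}b_i>n^{0.55},\qquad
\max_{m\le n^{0.6}}\Big|e_0'+\sum_{i=1}^m(e_i'-2b_i)\Big|\le n^{1/3}.
$$
The first two imply $\ell\le n^{0.6}$. So $\max_{k\le n}|Y_k-2Z_{k-1}|\le n^{1/3}$ with probability tending to one.

Put $X^n_t=x_k$ on $(\tau_{k-1},\tau_k]$, and let $L$ be the local time of $\beta$ at time $1$. The last estimate, Kolmogorov's inequality and the boundedness of $L$ show that the event
$$
\Omega_n=\Big\{\sup_{0<t\le\tau_n}|X^n_t-\beta_t|\le n^{-1/6},\ \max_{k\le n}|\tau_k-k/n|\le n^{-1/6},\ \|L\|\le\log n\Big\}
$$
has $\bP$-probability tending to one.

\smallskip
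{\it Occupation measure and density.} It follows that the empirical measure of $x_1,\dots,x_n$ converges weakly, in probability, to the occupation measure of $\beta$ on $[0,1]$. Call their distribution functions $F^n$ and $F^\beta$. Since $F^\beta$ is continuous,
\begin{equation}\label{occ}
\|F^n-F^\beta\|\to0,\qquad
\sup_x\Big|\int_{(-\infty,x]}S\,\de(F^n-F^\beta)\Big|\to0
\end{equation}
in probability. Moreover
$$
\log\Lambda_n=\int_0^{\tau_n}S(X^n_t)\de\beta_t-\frac12\int S^2\de F^n+O(n^{-1/2}),
$$
where the $e_k$ are included in the initial $\sigma$-field. So $\Lambda_n$ converges in probability to
$$
\Lambda=\exp\Big\{\int_0^1S(\beta_t)\de\beta_t-\frac12\int_0^1S(\beta_t)^2\de t\Big\}.
$$
By Scheff\'e's lemma, $\bP_n\to\Lambda\bP$ in total variation. In particular, convergence in $\bP$-probability implies convergence in $\bP_n$-probability.

\smallskip
{\it Marked sums.} Put
$$
N^n(x)=\frac1{\sqrt n}\sum_{k\le n}\xi_k\one_{\{x_k\le x\}}=\int_0^{\tau_n}\one_{\{X^n_t\le x\}}\de\beta_t,\qquad
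N(x)=\int_0^1\one_{\{\beta_t\le x\}}\de\beta_t .
$$
The difference $N^n(x)-N(x)$ is the final value of a continuous martingale. On $\Omega_n$ its quadratic variation is at most $n^{-1/6}(1+2\log n)$. For $\theta>0$ and large $n$, the exponential martingale inequality gives
$$
\bP(|N^n(x)-N(x)|>\theta,\ \Omega_n)\le2\exp(-\theta^2n^{1/7}).
$$
Under $\bP_n$, given $Y_k$ and the earlier vertices, the variable $\xi_k-\eta_k-s_n(Y_k)$ is centered, is bounded by $3$, and has variance at most $2|s_n(Y_k)|\le2\|S\|n^{-1/2}$. Bernstein's inequality for martingales (Freedman, 1975) gives, for some $c_\theta>0$ independent of $x$,
$$
\bP_n\Big(\Big|\sum_{k\le n}(\xi_k-\eta_k-s_n(Y_k))\one_{\{x_k\le x\}}\Big|>\theta\sqrt n\Big)\le2\exp(-c_\theta\sqrt n).
$$

Both bounds remain negligible after summation over the grid $n^{-3}{\mathbb Z}\cap[-n,n]$. Given the earlier vertices, $x_k$ has a density bounded by $2\sqrt n$. So, with probability tending to one, each cell of the grid contains at most one $x_k$, and $[-n,n]$ contains all the $x_k$ and the range of $\beta$ on $[0,1]$. As $N$ is uniformly continuous, both convergences hold uniformly in $x\in\bR$. Together with \eqref{occ}, this shows that
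$$
V^n(x):=\frac1{\sqrt n}\sum_{k\le n}\eta_k\one_{\{x_k\le x\}}\longrightarrow
\int_0^1\one_{\{\beta_t\le x\}}(\de\beta_t-S(\beta_t)\de t)
$$
uniformly in $x$, in $\bP_n$-probability.

Under $\Lambda\bP$ the process $\beta$ solves \eqref{sde}, so this limit and $F^\beta$ have the joint law of $(V_1,F_1)$. Finally, $V^n=Q^n\circ F^n$, and $F^n$ takes every value $k/n$. The theorem follows from \eqref{cont}.
\end{proof}

\section{Boundary crossing inequalities}\label{ineq}
We return to general coefficients.

\begin{theorem}\label{cross}
Assume $\NE$. For every $T>0$, every set $J\subseteq[0,1]$ and every continuous function $c:J\times\bR\to\bR$,
\begin{align*}
\bP\big(Q_T(u)\ge c(u,Q_T(1))\ \forall u\in J\big)&\ge\bP\big(B(u)\ge c(u,B(1))\ \forall u\in J\big),\\
\bP\big(Q_T(u)\le c(u,Q_T(1))\ \forall u\in J\big)&\le\bP\big(B(u)\le c(u,B(1))\ \forall u\in J\big).
\end{align*}
\end{theorem}
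\begin{proof}
Let $\Theta(f)=\prod_{i=1}^m\psi_i(f(u_i),f(1))$, where $u_i\in[0,1]$ and the $\psi_i:\bR^2\to[0,1]$ are continuous. We claim that $\bE\Theta(Q_T)\ge\bE\Theta(B)$ if all the $\psi_i$ are nondecreasing in their first argument, and that the reverse inequality holds if all are nonincreasing in it.

The claim implies the theorem. Indeed, the functions $(1-k(c(u_i,z)-y)^+)^+$ decrease to $\one_{\{y\ge c(u_i,z)\}}$ as $k\to\infty$, and $\one_{\{y\le c(u_i,z)\}}$ is approximated in the same way. This settles finite sets $J$. The general case follows by exhausting a countable dense subset of $J$.

Suppose first that $T=1$ and that the assumptions of Section \ref{limit} hold. For a word with partial sums $z_k$, consider
$$
\prod_{i=1}^m\psi_i\big(z_{\lfloor nu_i\rfloor}/\sqrt n,\ z_n/\sqrt n\big).
$$
Splitting according to the value of $z_n$ writes this as a sum of functions covered by Theorem \ref{comp}(a), or by Theorem \ref{comp}(b). Here we use that $\phi_n$ is unrestricted. The claim follows on letting $n\to\infty$, by Theorem \ref{conv} and Donsker's theorem.

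Next, let the coefficients be bounded and smooth, with bounded derivatives. The change of variable $x\mapsto\int_0^x\de y/\sigma(y)$ leaves $Q_1$ unchanged. It produces a diffusion with unit coefficient, whose drift is $S/\sigma-\sigma'/2$ expressed in the new variable. This drift is bounded and Lipschitz, so the claim holds. Mollification and Lemma \ref{stab} extend the claim to all bounded coefficients.

In general, rescale time so that $T=1$, condition on $X_0$, and translate so that $X_0=0$. Take compact intervals $I_k$ whose interiors increase to $I$, and extend the coefficients from $I_k$ to $\bR$ by constants on each side. The new coefficients are bounded. The corresponding laws of $Q_1$ converge in total variation to the original one, because $X$ stays in the interior of $I_k$ up to time $1$ with probability tending to one.
\end{proof}

\begin{corollary}
Under $\NE$, \eqref{main} holds. None of its three inequalities can be improved, for any $c>0$.
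\end{corollary}
\begin{proof}
The first inequality holds because $\inf_xV_T(x)\le W_T/\sqrt T$. The others follow from Theorem \ref{cross} and the reflection principle. By \eqref{NN}, they become equalities as $T\to\infty$ when $X$ is positive recurrent. If $X=W$, with local time $L_T$, Tanaka's formula gives
$$
\sqrt T\,V_T(x)=\min(W_T,x)-\min(0,x)+\tfrac12L_T(x)\ge\min(0,W_T).
$$
In that case the first inequality is an equality.
\end{proof}

\begin{theorem}\label{couple}
Assume $\NE$ and $\mM$. For every $T>0$, the process $Q_T$ and a standard Brownian motion $B$ can be defined on one probability space so that
$$
Q_T(u)\ge B(u)\quad\text{for all }u\in[0,1],\qquad Q_T(1)=B(1).
$$
\end{theorem}
\begin{proof}
Suppose first that $T=1$, that the assumptions of Section \ref{limit} hold, and that $S$ is nonincreasing. Replacing two consecutive letters ${-}{+}$ by ${+}{-}$ raises the path of partial sums. So Theorem \ref{comp}(c) shows that $Q^n$ is stochastically larger than the rescaled simple random walk, for the pointwise order on $C[0,1]$. By Theorem \ref{conv} and Strassen's theorem, $Q_1$ is stochastically larger than $B$.

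In general, first make the change of variable $\int\de y/\sigma(y)$. By $\mM$, the new drift is nonincreasing. Then rescale, condition, localize and mollify as in the proof of Theorem \ref{cross}. Each operation preserves the monotonicity of the drift, so we obtain a coupling with $Q_T\ge B$. The values at $u=1$ have the same law, and therefore they coincide.
\end{proof}

We do not know whether Theorem \ref{couple} remains true without $\mM$.

For constant $\sigma$, our process $V_T$ is exactly the normalized process of Negri and Nishiyama (2009). For variable $\sigma$, the theorems apply to their marks $\de X_t-S(X_t)\de t$ when observation stops as $\int_0^t\sigma(X_v)^2\de v$ reaches $T$, provided that this integral tends to infinity. Indeed, in this clock $X$ is a diffusion with coefficients $S/\sigma^2$ and $1$.

\section{Goodness of fit tests}\label{test}
Let $S_0$ be a given locally bounded Borel function, and put $\gamma=(S-S_0)/\sigma$. The statistician can compute
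\begin{equation}\label{dec}
V^0_T(x)=\frac1{\sqrt T}\int_0^T\one_{(-\infty,x]}(X_t)\frac{\de X_t-S_0(X_t)\de t}{\sigma(X_t)}=V_T(x)+\sqrt T\,A_T(x),
\end{equation}
where $A_T(x)=\int_{(-\infty,x]}\gamma\,\de F_T$. We consider three null hypotheses, each with its own statistic:
\begin{align*}
H_0^1&:\ S\ge S_0,&\Delta^1_T&=-\inf_xV^0_T(x),\\
H_0^2&:\ S=S_0,&\Delta^2_T&=V^0_T(\infty)^+-\inf_xV^0_T(x),\\
H_0^3&:\ \gamma\text{ is nonincreasing},&\Delta^3_T&=\sup_x\{F_T(x)V^0_T(\infty)-V^0_T(x)\}.
\end{align*}
For constant $\sigma$ and $S_0=0$, the third hypothesis says that the drift is nonincreasing. Put
$$
\alpha_1(c)=2\Psi(c),\qquad\alpha_2(c)=4\Psi(c)-2\Psi(2c),\qquad\alpha_3(c)=e^{-2c^2}.
$$
Given $\varepsilon\in(0,1)$, define $c^i_\varepsilon>0$ by $\alpha_i(c^i_\varepsilon)=\varepsilon$. The $i$th test rejects when $\Delta^i_T>c^i_\varepsilon$.

\begin{theorem}\label{size}
Assume $\NE$ and let $i\in\{1,2,3\}$. Under $H_0^i$,
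$$
\bP(\Delta^i_T>c)\le\alpha_i(c)\qquad\text{for all }c>0\text{ and }T>0 .
$$
Thus the $i$th test has size at most $\varepsilon$ at every horizon. If $S=S_0$ and $X$ is positive recurrent, its rejection probability tends to $\varepsilon$ as $T\to\infty$.
\end{theorem}
\begin{proof}
Under $H_0^1$ we have $A_T\ge0$, and under $H_0^2$ we have $A_T=0$. Under $H_0^3$ we have $A_T(x)\ge F_T(x)A_T(\infty)$, since the mean of $\gamma$ over a left half-line is at least its overall mean. So in each case the statistic does not decrease when $V^0_T$ is replaced by $V_T$.

Apply the first inequality of Theorem \ref{cross} with $J=[0,1]$ and the boundaries
$$
(u,z)\mapsto-c,\qquad(u,z)\mapsto z^+-c,\qquad(u,z)\mapsto uz-c .
$$
The Brownian crossing probabilities for the first and the third are the classical values $\alpha_1(c)$ and $\alpha_3(c)$. For the second, given $B(1)=z$, the crossing probability is $e^{-2c(c-|z|)}$ if $|z|<c$, and $1$ otherwise. With $\varphi$ the standard normal density, the total is
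$$
2\Psi(c)+2\int_0^c\varphi(2c-z)\de z=\alpha_2(c).
$$
The last assertion follows from \eqref{NN} and the continuous mapping theorem.
\end{proof}

For $\varepsilon=0.05$ the three critical values are $1.960$, $2.241$ and $1.224$. To this precision the second equals the asymptotic critical value of the two-sided statistic $\sup_x|V^0_T(x)|$.

Curved boundaries give other tests. For fixed $\theta>0$, the likelihood ratio of the drift $S_0-\theta\sigma\one_{(-\infty,x]}$ against $S_0$ is
$$
\ell_T(x)=\exp\{-\theta\sqrt T\,V^0_T(x)-\tfrac12\theta^2TF_T(x)\}.
$$
Theorem \ref{cross} with a linear boundary gives $\bP(\sup_x\ell_T(x)>1/\varepsilon)\le\varepsilon$ under $S=S_0$. This is the bound that Markov's inequality gives for a single threshold $x$. Under $\mM$, Theorem \ref{couple} also justifies the Brownian critical values of integral statistics such as $\int\min(V^0_T,0)^2\de F_T$.

\section{Consistency of the tests}\label{cons}
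Suppose now that $X$ is positive recurrent with invariant distribution function $F$, and that $\int|\gamma|\de F<\infty$. Put $A(x)=\int_{(-\infty,x]}\gamma\,\de F$ and
$$
d_1=-\inf_xA(x),\qquad d_2=A(\infty)^+-\inf_xA(x),\qquad d_3=\sup_x\{F(x)A(\infty)-A(x)\}.
$$

\begin{theorem}
Under these assumptions, $\Delta^i_T/\sqrt T\to d_i$ in probability for $i=1,2,3$. In particular, the power of the $i$th test tends to one whenever $d_i>0$.
\end{theorem}
\begin{proof}
Apply the ergodic theorem to $\gamma^\pm\one_{(-\infty,x]}$, for rational $x$ and for $x=\infty$. The resulting functions of $x$ are monotone and have bounded continuous limits. So $\|A_T-A\|\to0$ almost surely. By \eqref{NN}, $\|V_T\|$ is bounded in probability. Hence \eqref{dec} gives $\|V^0_T/\sqrt T-A\|\to0$ in probability. The result follows, since also $\|F_T-F\|\to0$.
\end{proof}

For the simple hypothesis, $d_2$ vanishes only if both $A(\infty)=0$ and $A\ge0$. These are the alternatives with additional mean reversion and no net change of drift. They move the process upwards, in the same direction as its finite horizon error under the null hypothesis. The statistic $\sup_xV^0_T(x)$ detects them, but by \eqref{main} its Brownian critical value always gives a size of at least the nominal one.

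\section*{References}
{\leftskip5mm

\back Aeckerle-Willems, C., Strauch, C. (2021). Concentration of scalar ergodic diffusions and some statistical implications, {\sl Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 57}; arXiv:1807.11331.

\back Assaf, S., Forman, N., Pitman, J. (2015). The quantile transform of simple walks and Brownian motion, {\sl Electronic Journal of Probability}, {\bf 20}; arXiv:1307.4967.

\back Brenier, Y. (1984). Averaged multivalued solutions for scalar conservation laws, {\sl SIAM Journal on Numerical Analysis}, {\bf 21}, 1013--1037.

\back Dachian, S., Kutoyants, Y.A. (2008). On the goodness-of-fit tests for some continuous time processes, in {\sl Statistical Models and Methods for Biomedical and Technical Systems}, Birkh\"auser, Boston; arXiv:0903.4642.

\back Freedman, D.A. (1975). On tail probabilities for martingales, {\sl The Annals of Probability}, {\bf 3}, 100--118.

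\back Kamae, T., Krengel, U., O'Brien, G.L. (1977). Stochastic inequalities on partially ordered spaces, {\sl The Annals of Probability}, {\bf 5}, 899--912.

\back Karatzas, I., Shreve, S.E. (1991). {\sl Brownian Motion and Stochastic Calculus}, 2nd edition, Springer, New York.

\back Kleptsyna, M., Kutoyants, Y.A. (2014). On asymptotically distribution free tests with parametric hypothesis for ergodic diffusion processes, {\sl Statistical Inference for Stochastic Processes}, {\bf 17}; arXiv:1305.3382.

\back Koul, H.L., Stute, W. (1999). Nonparametric model checks for time series, {\sl The Annals of Statistics}, {\bf 27}, 204--236.

\back Kutoyants, Y.A. (2010). On the goodness-of-fit testing for ergodic diffusion processes, {\sl Journal of Nonparametric Statistics}, {\bf 22}; arXiv:0903.4550.

\back Le Gall, J.-F. (2005). Random trees and applications, {\sl Probability Surveys}, {\bf 2}, 245--311.

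\back Marckert, J.-F., Mokkadem, A. (2003). The depth first processes of Galton--Watson trees converge to the same Brownian excursion, {\sl The Annals of Probability}, {\bf 31}, 1655--1678.

\back Marriott, F.H.C., Pope, J.A. (1954). Bias in the estimation of autocorrelations, {\sl Biometrika}, {\bf 41}, 390--402.

\back Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality, {\sl The Annals of Probability}, {\bf 18}, 1269--1283.

\back Negri, I., Nishiyama, Y. (2009). Goodness of fit test for ergodic diffusion processes, {\sl Annals of the Institute of Statistical Mathematics}, {\bf 61}, 919--928; arXiv:math/0701022.

\back Rakhlin, A., Sridharan, K., Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers, {\sl Probability Theory and Related Fields}, {\bf 161}, 111--153.

\back Strassen, V. (1965). The existence of probability measures with given marginals, {\sl The Annals of Mathematical Statistics}, {\bf 36}, 423--439.

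\back Tsukuda, K., Nishiyama, Y. (2020). Weak convergence of marked empirical processes in a Hilbert space and its applications, {\sl Electronic Journal of Statistics}, {\bf 14}; arXiv:1808.05925.

\back Yu, J. (2012). Bias in the estimation of the mean reversion parameter in continuous time models, {\sl Journal of Econometrics}, {\bf 169}, 114--122.

}

\end{document}
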